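# Decision Trees: How Tall Can the Greedy Tree Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a boolean function has a decision tree of height $h$. We ask how tall its greedy tree can be under the uniform distribution. For splitting by maximal influence we determine the answer up to a polynomial factor. It is $2^{\alpha h}=(1.7087\ldots)^h$, where $\alpha$ is the nonzero fixed point of the binary entropy function. For unate functions, where influence and purity gain select the same variables, the worst-case height is still exponential, but with a strictly smaller base. As a consequence, impurity-based algorithms such as CART may need a number of noise-free examples doubly exponential in $h$ to identify a monotone function exactly.

## 1 Introduction

CART [3] and C4.5 [10] grow a decision tree from the root, selecting each test with the help of an impurity function. Fiat and Pechyony [5] analyzed three versions of this procedure under the uniform distribution. **DTInfluence** splits on a variable of maximal influence, **DTExactPG** on a variable of maximal purity gain, and **DTApproxPG** estimates the gain from examples. They showed that for read-once DNF and linear threshold functions the resulting trees have minimal size and minimal height $h$, and that $2^{O(h)}$ examples suffice for exact identification.

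These two classes do not test whether a greedy algorithm controls height. In both, $h$ equals the number of relevant variables. For a threshold function, the optimal tree of [5] reads the variables by decreasing weight, so it reads all relevant ones whenever the last of them is pivotal. For a read-once DNF, it reads everything when each term fails at its last tested literal. Hence *any* algorithm that avoids irrelevant variables attains minimal height on these classes.

In general, a function of height $h$ may have $2^h-1$ relevant variables. How many of them can a greedy algorithm be made to test along a single path?

Let $H$ be the binary entropy function, and let $\alpha=0.7729\ldots$ be the solution of $H(\alpha)=\alpha$ in $(\frac12,1)$. The following results hold for every strictly concave impurity function and every way of breaking ties. Throughout, $c>0$ is an absolute constant.

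**Theorem 1** *For every boolean function of height at most $h$, the tree built by **DTInfluence** has height at most $8h^3\,2^{\alpha h}$. For every large $h$ there is a function of height at most $h$ on which **DTInfluence** and **DTExactPG** build trees of height at least $K$ and size at least $2^K$, where $K=2^{\alpha h}/h^6$.*

**Theorem 2** *For every unate function of height at most $h$, the tree built by **DTExactPG** has height $O(1.49^h)$. For every large $h$ there is a monotone function of height at most $h$ for which this tree has height at least $2^{ch}$ and size at least $2^{2^{ch}}$.*

**Theorem 3** *For every large $h$ there is a monotone function $f$ of height at most $h$ with the following property. Given any number $m\le 2^{2^{ch}}$ of uniform noise-free examples, with probability $1-o(1)$ neither the tree built by **DTApproxPG** nor any pruning of it represents $f$. Conversely, for every unate $f$ of height at most $h$ on $n$ variables, $2^{O(1.49^h)}\log\frac{2n}{\delta}$ examples suffice for the tree to represent $f$ with probability at least $1-\delta$.*

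The cost in Theorem 3 is due to the algorithm. There are at most $(n+2)^{2^{h+1}}$ functions of height at most $h$, and any two differ on at least a $4^{-h}$ fraction of the inputs. Thus $O(8^h\log\frac{2n}{\delta})$ examples already determine $f$. Fig. 1 collects the bounds.

| Function of height $h$ | Worst-case height of the **DTInfluence** tree | Examples for exact identification by **DTApproxPG** |
|---|---|---|
| Read-once DNF, threshold function [5] | $h$ | $2^{O(h)}$ |
| Unate | $2^{\Omega(h)}$ and $O(1.49^h)$ | $2^{2^{\Theta(h)}}$ |
| Arbitrary | $(1.7087\ldots)^h$, up to $poly(h)$ | not considered |

**Fig. 1.** Dependence on $h$. The last two rows are new.

### 1.1 Previous Work

Fiat and Pechyony [5] conjectured that greedy trees of unate functions have minimal height and nearly minimal size. Blanc, Lange and Tan [1] refuted both parts, and their work is the closest to ours. In terms of the optimal size $s$, they give monotone functions whose exact greedy trees have size $2^{\Omega(s)}$. For approximation they prove lower bounds of $s^{\tilde\Omega(\log s)}$ in general and $s^{\tilde\Omega(\sqrt[4]{\log s})}$ for monotone functions. They remark that their results have analogues for depth, and the last example is their counterexample to minimal height.

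The bound $2^{\Omega(s)}$ does not by itself separate the heights, since a tree of size $s$ may have height of order $s$. The other two bounds force a height polynomial in $\log s$. We know of no earlier superpolynomial lower bound, in terms of $h$, on the height of the **DTInfluence** tree.

Known upper bounds concern approximation. Kearns and Mansour [7] analyzed impurity-based algorithms as boosting algorithms. The bounds of [1, 2, 12] rest on the inequality of O'Donnell, Saks, Schramm and Servedio [9]. For example, Soltani Moakhar *et al.* [12] show that influence-based splitting reaches error $\epsilon$ with at most $(e/\epsilon)^{h^2}$ leaves. Our long paths have very small probability, so they are consistent with these results.

For exact representation, the only earlier upper bound we know is the number of relevant variables. This can be $\Omega(2^h/\sqrt h)$ even for monotone functions, as the monotone addressing function shows (see [6, 13]).

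Our constructions borrow several ideas. The first performs a binary search with one-sided errors, a setting that goes back to Rivest *et al.* [11], and is counted using the cycle lemma [4]. The second uses sets with small intersections, as in Nisan and Wigderson [8]. It also uses Kane's device [6] of keeping an addressing function monotone by answering 1 when two addresses are active.

### 1.2 Structure of the Paper

Section 2 fixes notation and basic tools. Sections 3, 4 and 5 treat Theorems 1, 2 and 3, respectively. Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Background

We consider functions $f:\{0,1\}^n\to\{0,1\}$ under the uniform distribution. Logarithms are binary, and $h\ge1$. The *size* of a tree is its number of nodes, and its *height* is the largest number of tests on a path. No variable is tested twice on a path. The *height of $f$* is the minimal height of a tree representing $f$.

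A *restriction* $\rho$ fixes some variables and leaves the others *free*. The restricted function $f_\rho$ has height at most that of $f$. We identify a node of a tree with the restriction leading to it, and with the corresponding subcube.

The function $f$ is *unate in* a variable if it is nondecreasing or nonincreasing in it. It is *unate* if this holds for all variables, and *monotone* if it is nondecreasing in all of them. The *influence* $I(\xi)$ of a variable $\xi$ is the probability that flipping $\xi$ changes $f$. We also write
$$J(\xi)=\Pr[f(x)=1\text{ and flipping }\xi\text{ makes }f\text{ equal to }0]=I(\xi)/2 .$$

An *impurity function* is a strictly concave $\phi:[0,1]\to\mathbb R$ with $\phi(p)=\phi(1-p)$ and $\phi(0)=0$. The Gini index and the entropy are examples. Suppose a population with a fraction $p$ of positives is split into parts of relative weights $\theta_0,\theta_1$ and positive fractions $p_0,p_1$. The *purity gain* of the split is $\phi(p)-\theta_0\phi(p_0)-\theta_1\phi(p_1)$.

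**DTInfluence** and **DTExactPG** make a node $\rho$ a leaf if $f_\rho$ is constant. Otherwise they split on a free variable maximizing, respectively, the influence on $f_\rho$ or the exact purity gain. **DTApproxPG** makes $\rho$ a leaf if the examples reaching it agree in their labels. Otherwise it maximizes the purity gain on these examples.

**Lemma 1** ([5, Lemma 12]) *If $f$ has height at most $h$, then $\Pr[f=1]$ is a multiple of $2^{-h}$.*

**Lemma 2** ([9]) *If $f$ has height at most $h$ and $\Pr[f=1]=p$, then some variable has influence at least $4p(1-p)/h$.*

The next lemma is the concavity argument of [5, Lemma 11], in a form that also covers samples.

**Lemma 3** *Consider two splits of one population into nonempty parts, with positive fractions $p_0,p_1$ and $q_0,q_1$. If $q_0$ and $q_1$ lie strictly between $p_0$ and $p_1$, then the first split has strictly larger purity gain.*

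**Proof** Let $\psi$ be the affine function agreeing with $\phi$ at $p_0$ and $p_1$. The weighted impurity of the first split is $\psi(p)$. Since $\phi(q_b)>\psi(q_b)$ for $b=0,1$, that of the second exceeds $\psi(p)$. $\square$

With exact probabilities, $p_0$ and $p_1$ are symmetric about $p$, so the gain is strictly increasing in $|p_1-p_0|$. This difference is at most the influence of the splitting variable, with equality if the function is unate in that variable. Therefore **DTInfluence** and **DTExactPG** have the same choices at any node whose function is unate in all its variables of maximal influence.

## 3 The Height of Trees Built with an Influence Oracle

### 3.1 Upper Bound

We charge each node of a long greedy path to the leaves of an optimal tree that test its variable. A leaf that agrees with the path in few places gains little probability along the path, so such leaves pay for few nodes. Leaves that agree with it in many places are scarce. The two estimates balance when $H(\alpha)=\alpha$.

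**Lemma 4** *If $f$ has height at most $h$, then every tree built by **DTInfluence** has height at most $8h^32^{\alpha h}$.*

**Proof** Consider a path testing $x_1,\dots,x_N$ in this order. After negating variables, we may assume that it sets them all to 0. Let $\mu_t$ be the uniform distribution on the subcube $x_1=\dots=x_{t-1}=0$. Let $V_t$ be the probability of the less likely value of $f$ under $\mu_t$.

By Lemma 1, $2^{-h}\le V_t\le\frac12$. Hence there are a value $b$, a number $V$ and a set $S$ of at least $N/(2h)$ indices such that
$$\mu_t(f=b)=V_t\in(V/2,V]\qquad\text{for all }t\in S .$$

Let $T$ be a tree of height at most $h$ representing $f$. Let $\Lambda_t$ be the set of its leaves that have label $b$ and whose path tests $x_t$. By Lemma 2, the influence of $x_t$ under $\mu_t$ is at least $2V_t/h$. Half of the inputs on which $x_t$ is pivotal have value $b$, and all of these reach $\Lambda_t$. Thus
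$$\sum_{t\in S}\sum_{\lambda\in\Lambda_t}\mu_t(\lambda)\ \ge\ \frac{|S|\,V}{2h}. \tag{1}$$
Each leaf belongs to at most $h$ of the sets $\Lambda_t$. We bound the left side of (1) in two parts.

1. *Leaves with at most $\alpha h$ zeros on their path.* Let $s=\min S$. If $\mu_t(\lambda)>0$, then each of $x_s,\dots,x_{t-1}$ tested on the way to $\lambda$ has value 0 there, and fixing it doubles the probability of $\lambda$. So $\mu_t(\lambda)\le2^{\alpha h}\mu_s(\lambda)$. These leaves contribute at most $h2^{\alpha h}\mu_s(f=b)\le h2^{\alpha h}V$.

2. *Leaves with more than $\alpha h$ zeros on their path.* Pad their sequences of answers with zeros to length $h$. This gives distinct strings with fewer than $(1-\alpha)h$ ones, so there are at most $2^{H(\alpha)h}=2^{\alpha h}$ such leaves. Each contributes at most $hV$.

Comparing with (1) gives $|S|\le4h^22^{\alpha h}$, and $N\le 2h|S|$. $\square$

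### 3.2 Lower Bound

Both of our lower bounds lead the algorithm through many similar stages. A *chain of length $N$* consists of a value $\beta\in\{0,1\}$ and disjoint sets of variables $B_1,U_1,\dots,B_N,U_N$, where $U_t=\{u_t,u_t'\}$. A restriction is *at stage $t$* if:

- for each $s<t$, it sets all of $B_s$ to $\beta$ and at least one variable of $U_s$ to 0;
- every variable of $B_t$ that it fixes is set to $\beta$;
- it fixes at most one variable of $U_t$, and only to 1;
- it fixes nothing outside $B_1\cup U_1\cup\dots\cup B_t\cup U_t$.

The chain is *forcing* for $f$ if the following hold for the free variables of $f_\rho$, whenever $\rho$ is at a stage $t<N$.

- **(F1)** Each variable of $B_t$ has larger influence than each variable of $U_t$.
- **(F2)** Each variable of $U_t$ has larger influence than each variable outside $B_t\cup U_t$.
- **(F3)** $f_\rho$ is unate in each variable of $B_t\cup U_t$.

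**Lemma 5** *If $f$ has a forcing chain of length $N$, then every tree built by **DTInfluence** or **DTExactPG** has height at least $N-1$ and size at least $2^{N-1}$.*

**Proof** A node at a stage $t<N$ is an inner node by (F2). By (F1)–(F3) and the remark after Lemma 3, both algorithms have the same choices there.

Say that a node *opens* stage $t$ if it is at stage $t$ and all of $B_t\cup U_t$ is free. The root opens stage 1. From a node opening stage $t<N$, follow the answers $\beta$. The algorithm tests all of $B_t$, and then a variable of $U_t$. The 0-son of this test opens stage $t+1$. The 1-son tests the other variable of $U_t$, and its 0-son also opens stage $t+1$. Thus at least $2^{N-1}$ nodes open stage $N$, all at depth at least $N-1$. $\square$

We now construct a function of small height with a long forcing chain. It uses binary search to locate the stage that the greedy algorithm has reached. Variables of earlier stages answer 0, and variables of later stages answer at random. The search therefore usually goes wrong, but a final check rejects almost all wrong outcomes.

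Fix a large $d$, and let $a=\lceil\alpha d\rceil$ and $b=d-a$. Call a word with $a$ letters $\mathsf R$ and $b$ letters $\mathsf L$ *admissible* if, for every $l$, its suffix of length $l$ contains at least $\alpha l$ letters $\mathsf R$. Let $\omega_1,\dots,\omega_N$ be the admissible words in lexicographic order, with $\mathsf L<\mathsf R$.

Let $j_s$ be the number of trailing letters $\mathsf R$ in $\omega_s$. After these are deleted, each word ends at its $b$-th letter $\mathsf L$, so no shortened word is a prefix of another. Read as left and right turns, the shortened words are the paths of a *search tree* with leaves $1,\dots,N$ from left to right. For $t\ge2$, let $v_t$ be the lowest common ancestor of leaves $t-1$ and $t$. For $t<s$, let $r(t,s)$ be the number of letters $\mathsf R$ in $\omega_s$ after its longest common prefix with $\omega_t$.

**Lemma 6** *The search tree has the following properties.*

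1. *$N=\Omega(2^{\alpha d}/d^2)$.*
2. *For every $t$, $\sum_{s>t}2^{-r(t,s)}\le d$.*
3. *The nodes $v_2,\dots,v_N$ are distinct. Every right turn on the path to leaf $s$ is at a node $v_i$ with $i\le s$. If this path turns left at $v_i$, then $i>s$.*
4. *For $t<s$, at least $r(t,s)-j_s$ right turns on the path to $s$ are at nodes $v_i$ with $i>t$.*

**Proof** See Appendix A.1.

Let $\ell=\lceil\log 4d\rceil$, $M=2^\ell$ and $k=\lceil\log(20dM)\rceil$. The function **Search** of Fig. 2 has the following variables: one variable $x_v$ for each inner node $v$ of the search tree, $\ell$ bits encoding a number $w\in\{1,\dots,M\}$, variables $y_1,\dots,y_{kN}$, and variables $u_t,u'_t$ for $t\le N$.

> **Search**
>
> 1. Read $w$, and start at the root of the search tree.
> 2. In step $i=1,2,\dots$, at an inner node $v$, go left if $i=w$. If $i\ne w$, read $x_v$, and go left on 1 and right on 0. If the required son does not exist, return 0.
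> 3. On reaching leaf $s$, return 1 if all of the following hold, and 0 otherwise:
>    - $u_s=u'_s=1$;
>    - $x_{v_{s-1}}=0$ (required only for $s\ge3$);
>    - $y_i=0$ for all $i\ge1$ with $k(s-2)-j_s<i\le ks$.

**Fig. 2.** The function **Search**.

The exception $i=w$ slightly lowers the influence of the search variables of later stages. This is what keeps the greedy algorithm from testing them.

Let $Y_t=\{y_i:k(t-1)<i\le kt\}$. Put $B_1=Y_1$, and $B_t=Y_t\cup\{x_{v_t}\}$ for $t\ge2$.

**Lemma 7** *With $\beta=0$, the sets $B_t$ and $U_t$ form a forcing chain for **Search**.*

**Proof** See Appendix A.2.

**Proof (of Theorem 1)** The upper bound is Lemma 4. A computation of **Search** that reaches leaf $s$ reads at most
$$\ell+(d-j_s)+3+(2k+j_s)=d+5\log d+O(1)$$
variables, and one that stops earlier reads at most $\ell+d$. Given $h$, we can therefore take $d\ge h-5\log h-O(1)$. By Lemma 6, $N=\Omega(2^{\alpha h}/h^{2+5\alpha})$. Since $2+5\alpha<6$, the lower bound follows from Lemmata 5 and 7. $\square$

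## 4 Exact Purity Gain and Unate Functions

On arbitrary functions the height of the **DTExactPG** tree has no bound in terms of $h$, because for the parity of two variables all gains vanish. On unate functions **DTExactPG** coincides with **DTInfluence**, so Lemma 4 applies. We can do better. For a monotone function, conditioning on $f=1$ cannot make a zero more likely, and this limits how fast a tree can locate the current stage.

**Lemma 8** *If $f$ is unate and has height at most $h$, then every tree built by **DTInfluence** has height $O(1.49^h)$.*

**Proof** See Appendix B.1.

For the lower bound, the function guesses the stage from auxiliary variables and then checks the guess. Fix a large $r$ and let $N=2^r$. Choose sets $C_1,\dots,C_N\subseteq\{1,\dots,2048r\}$ of size $16r$ with pairwise intersections smaller than $r$. They can be chosen one at a time, since a random set of this size meets a given one in at least $r$ points with probability at most $\binom{16r}{r}128^{-r}\le(e/8)^r<2^{-r}$.

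For $w\in\{0,1\}^{2048r}$, let $S_t(w)=1$ iff $w$ has at most one zero outside $C_t$. Let $Q(w)=1$ iff $w$ has at most $r+1$ zeros. Let $B_1,\dots,B_N$ be disjoint sets of $2r$ new variables each, and let $B_0=\emptyset$. With further new variables $u_t,u'_t$, define
$$A_t=S_t\wedge u_t\wedge u'_t\wedge\bigwedge_{y\in B_{t-1}\cup B_t}y,\qquad g_r=Q\vee A_1\vee\dots\vee A_N .$$

**Lemma 9** *The function $g_r$ is monotone and has height at most $2052r+2$. For large $r$, the sets $B_t$ and $U_t$ with $\beta=1$ form a forcing chain for $g_r$.*

**Proof** See Appendix B.2.

**Proof (of Theorem 2)** Combine Lemmata 5, 8 and 9, taking the largest $r$ with $2052r+2\le h$. $\square$

## 5 The Cost of Approximate Purity Gain

As long as a node receives many examples, **DTApproxPG** makes a choice that is also available to the exact algorithm.

**Lemma 10** *Let $g$ be unate of height at most $h$, let $g_\rho$ be nonconstant, and consider any labelled sample. Suppose that every subcube $\rho'$ obtained from $\rho$ by fixing one more variable contains examples, and that their positive fraction differs from $\Pr[g_{\rho'}=1]$ by less than $2^{-h-2}$. Then at $\rho$, **DTApproxPG** splits on a variable of maximal influence on $g_\rho$.*

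**Proof** Let $p=\Pr[g_\rho=1]$. The exact positive fractions for a variable $\xi$ are $p\pm I(\xi)/2$. By Lemma 1, all influences are multiples of $2^{-h}$.

Let $\xi$ have maximal influence. Its two empirical fractions differ, so both labels occur and $\rho$ is split. If $I(\eta)<I(\xi)$, the exact fractions of $\eta$ lie between those of $\xi$, at distance at least $2^{-h-1}$ from both. The empirical fractions are therefore strictly nested, and Lemma 3 excludes $\eta$. $\square$

Each level roughly halves the sample. On a target with a long greedy path, the algorithm thus spends its examples following that path. To obtain Theorem 3, we add to $g_r$ a rarely satisfied formula that the remaining examples cannot recover. The proof is in Appendix C.

## 6 Directions for Future Research

1. **The base for unate functions.** We have shown that the growth rate is greater than 1 and at most $1.49$, but have not determined it. The constant $c$ given by our construction is very small.
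2. **Other distributions.** Under a biased product distribution, fixing a variable can more than double the probability of a leaf. How does the exponent $\alpha$ depend on the bias?
3. **Classes with short greedy trees.** Which natural classes have many more than $h$ relevant variables, and yet have greedy trees of height $poly(h)$?

## A Proofs of Lemmata from Section 3

### A.1 Proof of Lemma 6

1) Give $\mathsf R$ weight $1-\alpha$ and $\mathsf L$ weight $-\alpha$. A word of length $d$ with $a$ letters $\mathsf R$ has nonnegative total weight. Shift it cyclically so that it ends with a prefix of maximal weight. Then all suffixes have nonnegative weight, so the shifted word is admissible. Hence
$$N\ \ge\ \frac1d\binom da\ \ge\ \frac{2^{dH(a/d)}}{d(d+1)} .$$
Since $|a/d-\alpha|\le1/d$, we have $dH(a/d)=\alpha d-O(1)$.

2) Group the indices $s>t$ by the length $d-l$ of the longest common prefix of $\omega_s$ and $\omega_t$, where $1\le l\le d$. Within a group, $r(t,s)$ equals the number $j$ of letters $\mathsf R$ among the last $l$ letters of $\omega_t$. By admissibility, $j\ge\alpha l$. As $H$ decreases on $[\frac12,1]$, the size of the group is at most
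$$\binom lj\le2^{lH(j/l)}\le2^{lH(\alpha)}=2^{\alpha l}\le2^j .$$
So each of the $d$ groups contributes at most 1.

3) An inner node is a prefix of an admissible word with fewer than $b$ letters $\mathsf L$. Move the remaining letters $\mathsf L$ of this word directly after the prefix. No suffix loses letters $\mathsf R$, so the word stays admissible. Thus every inner node has a left son, and right turns occur only at nodes with two sons.

A node with two sons equals $v_i$ for exactly one $i$, namely the first leaf of its right subtree. The claims follow.

4) The path to $s$ makes $r(t,s)-j_s$ right turns at or below the lowest common ancestor of $t$ and $s$. The right subtree of each of these nodes contains only leaves greater than $t$. $\square$

### A.2 Proof of Lemma 7

Fix a restriction $\rho$ at a stage $t<N$. All probabilities are conditioned on $\rho$. Let $W_s$ be the probability that **Search** returns 1 at leaf $s$, and let $F=\sum_{s>t}W_s$. For $s<t$ we have $W_s=0$, since a variable of $U_s$ is 0. We first show that $F$ is much smaller than $W_t$, and then compare influences.

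**The weights of the leaves.** Let $s\ge t$. If $w$ is not the number of a step on the path to $s$, acceptance at $s$ amounts to prescribed values for certain variables. The $b$ variables at left turns must be 1, those at right turns must be 0, and the conditions of line 3 must hold.

By part 3 of Lemma 6, the variables at left turns are free and differ from $x_{v_{s-1}}$. All $x$- and $y$-variables fixed by $\rho$ are 0, and no variable of $U_s$ is fixed to 0. So the prescribed values are consistent with each other and with $\rho$. Let $n_s$ be the number of distinct free variables among them.

Given $w$, the probability of acceptance at $s$ is $2\cdot2^{-n_s}$ if step $w$ of the path is a left turn. It is 0 if that step is a right turn, and $2^{-n_s}$ if there is no such step. The path has at most $d\le M/4$ steps, so
$$\tfrac34\,2^{-n_s}\le W_s\le\tfrac54\,2^{-n_s}. \tag{2}$$

Let $\kappa\le k$ be the number of free variables in $Y_t$. We need three estimates.

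- $n_t\le b+\kappa+3$. Apart from the left turns, only variables of $Y_t\cup U_t$ and $x_{v_t}$ can be counted.
- For $s>t$, $n_s\ge b+2+k+\kappa$. Indeed, $U_s$ is free, and $Y_{s-1}\cup Y_s$ has at least $k+\kappa$ free variables.
- For $s\ge t+d+2$, $n_s\ge b+2+2k+r(t,s)$. Here $k(s-2)-j_s\ge kt$, so all $2k+j_s$ variables $y_i$ in line 3 are free. By part 4 of Lemma 6, so are at least $r(t,s)-j_s$ variables at right turns.

Apply the second estimate to $t<s\le t+d+1$ and the third to larger $s$. With (2) and part 2 of Lemma 6, this gives
$$F\le\tfrac54\,2^{-(b+2+k+\kappa)}(2d+1)\le\tfrac{10}3(2d+1)2^{-k}\,W_t\le\frac{W_t}{2M}. \tag{3}$$

**Variables in $B_t\cup U_t$.** Each such variable $\xi$ has a *rejecting value*: if **Search** reads $\xi$ and sees this value, it returns 0. The value is 0 for $U_t$ and 1 for $Y_t$. It is also 1 for $x_{v_t}$, because this value either fails line 3 or sends the walk into a subtree whose leaves are all smaller than $t$.

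Flipping $\xi$ does not affect whether $\xi$ is read. Hence the restricted function is unate in $\xi$, which is (F3). Moreover, $J(\xi)$ is the probability that the input is accepted and $\xi$ is read.

For a free $u\in U_t$ this gives $J(u)=W_t$. A variable $\xi\in B_t$ is read on every input accepted at $t$ or at $t+1$. If it is free, then $J(\xi)\ge W_t+W_{t+1}>W_t$ by (2). This is (F1).

**All other variables.** Let $\eta\notin B_t\cup U_t$ be free. Let $G(\eta)$ be the probability that the input is accepted at $t$ and remains accepted when $\eta$ is flipped. Then $J(\eta)\le W_t-G(\eta)+F$. There are three cases.

1. $\eta$ is the variable at a left turn of the path to $t$, say in step $i$. It is not read on inputs accepted at $t$ with $w=i$. So $G(\eta)\ge\frac2M2^{-n_t}\ge\frac{8}{5M}W_t$.
2. $\eta$ is a bit of $w$. At least $M-2d\ge M/2$ values of $w$ exceed $d$ both before and after the flip. So $G(\eta)\ge\frac122^{-n_t}\ge\frac25W_t$.
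3. Otherwise $\eta$ is not read on inputs accepted at $t$, and $G(\eta)=W_t$.

In each case $G(\eta)>F$ by (3). Therefore $J(\eta)<W_t$, which is (F2). $\square$

## B Proofs of Lemmata from Section 4

### B.1 Proof of Lemma 8

After negating variables, we may assume that $f$ is monotone. Consider a path of the greedy tree that tests $x_1,\dots,x_N$ and gives them the values $z_1,\dots,z_N$. We may assume $N\ge h^2$. Let $\mu_t$ be the uniform distribution on its $t$-th node, let $p_t=\mu_t(f=1)$, and let $I_t$ be the influence of $x_t$ there. Then $p_{t+1}=p_t\pm I_t/2$, with the plus sign iff $z_t=1$. By Lemma 2, $I_t\ge4p_t(1-p_t)/h$.

**Choosing comparable nodes.** Call $t$ *falling* if $z_t=0$ and $p_t\le\frac34$. Call it *rising* if $z_t=1$ and $p_t\ge\frac14$. We claim that any $h^2$ consecutive indices include a falling or rising one.

Suppose $t$ is neither, and by symmetry let $z_t=1$ and $p_t<\frac14$. Then $(1+\frac1h)p_t\le p_{t+1}\le2p_t<\frac12$. So if $t+1$ is also neither, it is of the same kind as $t$. After $h^2$ such steps the probability would be less than $\frac12$ and at least $2^{-h}(1+\frac1h)^{h^2}\ge1$. This proves the claim.

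Replacing $f(x)$ by $1-f(\bar x)$ exchanges falling and rising indices. So we may assume that at least $\frac12\lfloor N/h^2\rfloor$ indices are falling. Since $2^{-h}\le p_t\le 1$, there are a number $V$ and a set $S$ of falling indices with
$$|S|\ge\frac{\lfloor N/h^2\rfloor}{4h},\qquad p_t\in(V/2,V]\ \text{ for }t\in S. \tag{4}$$
For $t\in S$, let $P_t$ be the event that $f=1$ and $x_t$ is pivotal. Then $\mu_t(P_t)=I_t/2\ge V/(4h)$.

Let $s=\min S$. From now on we work in the subcube of the $s$-th node, and $T$ is a tree of height at most $h$ representing $f$ there. Let
$$O_t=\{x_i: s\le i<t,\ z_i=1\}.$$
For a leaf $\lambda$ of $T$, let $a_t(\lambda)$ be the number of variables of $O_t$ tested on its path. Define the real number $A$ by $2^A=|S|/(8h)$. Let $\Lambda_t$ be the set of positive leaves whose path tests $x_t$ and which satisfy $a_t(\lambda)>A$.

**The sets $\Lambda_t$ have large probability.** Let $\mu'_t$ be obtained from $\mu_t$ by making the variables of $O_t$ free again. If $z_t=1$, then $\mu'_{t+1}=\mu'_t$. If $z_t=0$, the probability of $f=1$ drops from $\mu'_t$ to $\mu'_{t+1}$ by half the influence of $x_t$ under $\mu'_t$. Summing these drops,
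$$\sum_{t\in S}\mu'_t(P_t)\le p_s\le V. \tag{5}$$

Draw $x$ from $\mu_t$ and resample its coordinates in $O_t$ uniformly. The result $x'$ has distribution $\mu'_t$, and $x'\le x$. Suppose that $x\in P_t$ reaches a leaf $\lambda$ with $a_t(\lambda)\le A$. With probability at least $2^{-A}$, $x'$ reaches the same leaf, and then $f(x')=1$. Setting $x_t=0$ makes $x$ negative, so by monotonicity it also makes $x'$ negative. In this case $x'\in P_t$.

Hence $\mu_t(\Lambda_t)\ge\mu_t(P_t)-2^A\mu'_t(P_t)$. Summing over $S$ and using (5),
$$\sum_{t\in S}\mu_t(\Lambda_t)\ge\frac{|S|V}{4h}-2^AV=2^AV .$$
Let $\nu_t$ be $\mu_t$ conditioned on $f=1$. Since $p_t\le V$, we obtain
$$\sum_{t\in S}\nu_t(\Lambda_t)\ge2^A. \tag{6}$$

**Comparison with a single distribution.** Let $\pi$ be the following product distribution. Each $x_i$ with $s\le i\le N$ and $z_i=1$ equals 1 with probability $0.85$. All other variables are unbiased. We claim that for $t\in S$,
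$$\sum_\lambda1.7^{\,a_t(\lambda)}\frac{\nu_t(\lambda)^2}{\pi(\lambda)}\le2^h. \tag{7}$$

Each nonzero summand is a product over the edges leading to $\lambda$. The factor of an edge is the square of its conditional $\nu_t$-probability, divided by its $\pi$-probability, and multiplied by $1.7$ if the tested variable is in $O_t$. By induction on the height, it suffices to show that the two factors sum to at most 2 at each node of positive $\nu_t$-probability. Let $q$ be the conditional $\nu_t$-probability of the 1-edge.

1. If the variable is in $O_t$, then $q=1$ and the sum is $1.7/0.85=2$.
2. If it is unbiased under $\pi$, the sum is $2q^2+2(1-q)^2\le2$.
3. Otherwise it is some $x_i$ with $i>t$ and $z_i=1$. It is free under $\mu_t$, so monotonicity gives $q\ge\frac12$. The sum $q^2/0.85+(1-q)^2/0.15$ is convex in $q$. Its values at $\frac12$ and $1$ are $1/0.51$ and $1/0.85$, both less than 2.

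This proves (7).

Each leaf lies in at most $h$ of the sets $\Lambda_t$, so $\sum_{t\in S}\pi(\Lambda_t)\le h$. By (6), the Cauchy–Schwarz inequality and (7),
$$4^A\le\Big(\sum_{t\in S}\pi(\Lambda_t)\Big)\Big(\sum_{t\in S}\sum_{\lambda\in\Lambda_t}\frac{\nu_t(\lambda)^2}{\pi(\lambda)}\Big)\le h\,|S|\,2^h\,1.7^{-A}.$$
Substituting $|S|=8h2^A$ gives $3.4^A\le8h^22^h$. Since $2^{1/\log3.4}<1.481$, we get $|S|\le poly(h)\cdot1.481^h$. By (4), $N=O(1.49^h)$. $\square$

### B.2 Proof of Lemma 9

All of $Q$, $S_t$ and $A_t$ are monotone, and so is $g_r$. If $S_s(w)=S_t(w)=1$ with $s\ne t$, then $w$ has at most $|C_s\cap C_t|+2\le r+1$ zeros, so $Q(w)=1$. Thus, after reading $w$, either the value of $g_r$ is known or a single $A_t$ remains to be checked. The height is at most $2048r+4r+2$.

All $S_t$ have the same probability $\sigma=(2032r+1)2^{16r-2048r}$. Also
$$\Pr[Q]\le(2048e)^{r+1}2^{-2048r}\le2^{13(r+1)-2048r}\le2^{13-3r}\sigma .$$

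Fix a restriction at a stage $t<N$, and let $\kappa\le2r$ be the number of free variables in $B_t$. The restricted function is $A_t\vee Z$, where $Z=Q\vee\bigvee_{s>t}A_s$. Let $W=\Pr[A_t]$, so that $W\ge\sigma2^{-\kappa-2}$. For $s>t$ we have $\Pr[A_s]\le\sigma2^{-\kappa-2r-2}\le2^{-2r}W$. Therefore
$$\Pr[Z]\le2^{15-r}W+2^{-r}W\le2^{16-r}W .$$

For a free $u\in U_t$ we have $J(u)=\Pr[A_t\wedge\neg Z]\ge W-\Pr[Z]$.

A free $y\in B_t$ is pivotal on every input in $A_t\wedge\neg Z$. Consider also the input in which the zeros of $w$ are exactly $C_{t+1}$ and all other free variables are 1. It satisfies $A_{t+1}$, but neither $Q$ nor any other $A_s$. So it is a further positive input on which $y$ is pivotal, and $J(y)>J(u)$. This is (F1).

Among the inputs satisfying $A_t$, a fraction $1/(2032r+1)$ have no zero of $w$ outside $C_t$. These still satisfy $A_t$ after any single bit of $w$ is flipped. So for large $r$,
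$$J(w_i)\le W-\frac{W}{2032r+1}+\Pr[Z]<W-\Pr[Z].$$
Any other free variable $\eta\notin B_t\cup U_t$ does not occur in $A_t$, so $J(\eta)\le\Pr[Z]<W-\Pr[Z]$. This is (F2). Finally, (F3) holds by monotonicity. $\square$

## C Proof of Theorem 3

Consider $m$ uniform examples of a function $f$, and a subcube whose expected number of examples is $\bar m$. Call the subcube *typical* if it contains between $\bar m/2$ and $2\bar m$ examples, and their positive fraction is within $2^{-h-3}$ of the probability of $f=1$ on the subcube. By the Chernoff and Hoeffding bounds, it fails to be typical with probability at most
$$2e^{-\bar m/8}+2\exp(-\bar m\,2^{-2h-6})\le4\exp(-\bar m\,2^{-2h-6}). \tag{8}$$

**Upper bound.** Let $K=O(1.49^h)$ be the bound of Lemma 8. At most $(2n+1)^K$ subcubes fix at most $K$ variables, and each has $\bar m\ge m2^{-K}$. By (8), $m=2^{O(K)}\log\frac{2n}\delta$ examples make all of them typical with probability at least $1-\delta$.

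In that event, Lemma 10 and induction on the depth show that **DTApproxPG** builds a tree that **DTInfluence** could build. Indeed, it makes a valid split at each nonconstant node, and such nodes have depth less than $K$. At each constant node it has examples and stops with the correct label. The tree therefore represents $f$.

**Lower bound.** Let $g=g_r$, $h=2052r+2$ and $K=2^r-1$. By Lemmata 5 and 9, every tree built by **DTInfluence** for $g$ has height at least $K$. With $12h$ new variables, define
$$E=\bigwedge_{i=1}^{6h}(z_i\vee z'_i),\qquad f=g\vee E .$$
The function $f$ is monotone, has height at most $13h$, and has $n\le2^h$ variables. We show that any $m\le2^K$ examples are insufficient. Since $K=2^{\Omega(h)}$, this proves the theorem after rescaling $h$.

Let $D\ge0$ be the least integer with $m2^{-D}\le2^{4h}$. Then $D<K$. We claim that with probability $1-o(1)$, the tree built by **DTApproxPG** has a node $\rho$ such that:

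- $g_\rho$ is nonconstant;
- all variables of $E$ are free in $\rho$;
- at most $2^{4h+1}$ examples reach $\rho$.

If $D=0$, the root is such a node. If $D\ge1$, every subcube fixing at most $D$ variables has $\bar m>2^{4h-1}$. By (8), all these subcubes are typical except with probability at most $3^n\cdot4\exp(-2^{2h-7})=o(1)$. Assume that they are.

On a subcube fixing at most one variable of $E$, the functions $f$ and $g$ differ with probability at most $(3/4)^{6h-1}<2^{-h-3}$. So Lemma 10 applies to $g$, viewed as a function of all $n$ variables, at every node of depth less than $D$ where $g$ is nonconstant and the variables of $E$ are free. At such a node the algorithm picks a variable of maximal influence on the restriction of $g$. In particular, it does not pick a variable of $E$.

By induction on the depth, these splits form the top part of a tree that **DTInfluence** could build for $g$. That tree has height at least $K>D$, so it has an inner node $\rho$ at depth $D$. This node also belongs to the tree built from the sample, and it has the three claimed properties.

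Every inner node in the subtree at $\rho$ is reached by an example, and each example passes through at most $n$ inner nodes. So this subtree has at most $n2^{4h+1}+1<2^{6h}$ leaves.

On the other hand, any tree representing $f_\rho$ has at least $2^{6h}$ leaves. To see this, fix the remaining variables of $g$ so that $g=0$, and consider the $2^{6h}$ minimal positive inputs of $E$. If two of them reached the same leaf, so would their coordinatewise minimum, which is negative.

Thus the tree errs on the subcube $\rho$. Pruning and relabelling cannot increase the number of leaves that meet $\rho$, so no pruning of the tree represents $f$ either. $\square$
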